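# A constant-factor approximation for multi-item discrete lot-sizing and scheduling on identical parallel machines with a common startup cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-item discrete lot-sizing and scheduling problem on identical parallel machines. Demands are arbitrary nonnegative integers, holding costs depend on the item but not on the period, and all startups have the same cost. We give a linear relaxation whose integrality gap is bounded by an absolute constant. It yields a deterministic constant-factor approximation algorithm that uses no extra capacity and is polynomial in the numbers of items, periods and machines. Single-item cutting planes cannot achieve this: with two items, two machines and $T$ periods they can leave a gap of $\Omega(\sqrt T)$.

*Keywords:* Lot-sizing; Parallel machines; Valid inequalities; Approximation algorithms

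## 1. Introduction

The standard polyhedral approach to multi-item lot-sizing tightens the formulation of each item and leaves the shared capacity constraints unchanged. For the discrete lot-sizing and scheduling problem (DLSP), van Eijl and van Hoesel [14] found polynomially many inequalities that make the single-item, single-machine relaxation exact under Wagner–Whitin costs. Their aim was to obtain strong relaxations of multi-item problems. The multi-item model on identical parallel machines goes back to Lasdon and Terjung [9]. Single-item reformulations and inequalities for it appear in [6, 7, 13], and complexity results in [12]. This work leaves open what quality a tractable relaxation can guarantee.

Guarantees are known for related models. The algorithms in [10, 11] concern multi-item lot-sizing with a joint ordering cost, where changing between items is free. The closest result is the constant-factor approximation of Avigdor-Elgrabli and Rabani [1] for reordering buffer management. With time reversed, that problem is a special case of DLSP with one machine, a common startup cost and no holding costs. It is already NP-hard [4].

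We give what is, to our knowledge, the first constant-factor approximation for the multi-item problem on any number of identical machines. We assume a common startup cost and time-invariant holding costs, which may differ arbitrarily between items. We also show that inequalities involving several items are necessary: with two machines, even the convex hulls of all single-item sets leave an unbounded gap.

Three ideas are borrowed. Our inequalities truncate coefficients as knapsack cover inequalities do [3]. Paying for uniform fixed charges by counting the variables in a basic solution is standard; see, for example, [5]. Lemma 7 is an elementary deterministic analogue of the variance control in Bansal's rounding method [2].

Section 2 introduces the relaxation and states the results. Section 3 contains the proofs.

## 2. The DLSP on identical parallel machines

There are $n$ items, $m$ machines and $T$ periods. In each period a machine is idle or produces one unit of one item. Item $i$ has demand $d_{it}\in\mathbb Z_+$ in period $t$ and unit holding cost $h_i\ge0$. A cost $f\ge0$ is incurred whenever a machine produces an item that it did not produce in the preceding period. With $x_{it}$ the number of machines producing item $i$ in period $t$, and $x_{i0}=0$, the problem is

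$$\text{(PDLSP)}\qquad \min\ \sum_{i,t}\Big(f\,(x_{it}-x_{i,t-1})^+ + h_i\sum_{u\le t}(x_{iu}-d_{iu})\Big)\tag{1}$$

$$\text{s.t.}\quad \sum_{u\le t}(x_{iu}-d_{iu})\ge0\quad\text{for all } i,t,\text{ with equality for }t=T,\tag{2}$$

$$\sum_i x_{it}\le m\quad\text{for all }t,\qquad x_{it}\in\mathbb Z_+ .\tag{3}$$

We assume that the instance is feasible, so that total demand is at most $mT$, and that every item has positive demand. Number the items so that $h_1\ge\dots\ge h_n$, and put $g_p=h_p-h_{p+1}$ with $h_{n+1}=0$. A subscript $[p]$ denotes summation over the items $1,\dots,p$.

From now on, time runs backwards. Let $A_i(t)$ and $X_i(t)$ be the demand and the production of item $i$ in the last $t$ periods. The corresponding stock is $A_i(t)-X_i(t)$.

A *path* is a function $X$ on the integers that is zero for $t\le0$ and constant for $t\ge T$. Its *slope* in period $t$ is $X(t)-X(t-1)$. Put

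$$\kappa_t(X)=X(t+1)-2X(t)+X(t-1),\qquad \|X\|=\sum_t|\kappa_t(X)|.$$

We say that $X$ *bends* at $t$ if $\kappa_t(X)\ne0$. A *plan* for item $i$ is an integer nondecreasing path $X_i\le A_i$ with $X_i(T)=A_i(T)$. It has $\|X_i\|/2$ startups. A *schedule*, that is, a feasible solution of PDLSP, consists of one plan per item, with slopes summing to at most $m$ in each period.

The *master relaxation* chooses for each item a random plan $X_i$ with slopes at most $m$. It requires the expected slopes to sum to at most $m$ in each period. Thus it intersects the single-item convex hulls with the machine constraints. Define

$$B_p(t)=A_{[p]}(t)-\mathbb E X_{[p]}(t),\qquad Y=\sum_i\mathbb E\|X_i\|,\qquad H=\sum_p g_p\sum_{t=1}^T B_p(t).$$

Then $H$ is the expected holding cost, and the objective is $fY/2+H$.

An *integer line* is a function $\alpha+\beta t$ with $\alpha,\beta\in\mathbb Z$.

**Lemma 1.** *Let $1\le p\le n$ and $0\le a<b\le t\le T$. Let $L_1,\dots,L_p$ be integer lines with $0\le L_i(a)\le L_i(b)\le mT$, and suppose that*

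$$D=A_{[p]}(t)-m(t-b)-L_{[p]}(b)>0.$$

*Put $\gamma_i=D$ if $X_i(b)>L_i(b)$ and $(X_i-L_i)^+$ is not affine on $[a,b]$. Otherwise put $\gamma_i=(X_i(b)-L_i(b))^+$. Then every schedule satisfies*

$$B_p(t)+\sum_{i\le p}\mathbb E\gamma_i\ \ge\ D.\tag{4}$$

The inequality has the following meaning. Following the lines $L_i$ would leave a shortfall of $D$ units, which must be covered by stock or by production above the lines. A surplus that bends inside $[a,b]$ is credited with only $D$ units, however large it is. Hence a very unlikely plan cannot cover the shortfall with such a surplus.

**Proof of Lemma 1.** All terms on the left are nonnegative, so we may assume that $\gamma_i=(X_i(b)-L_i(b))^+$ for all $i\le p$. A schedule satisfies $X_{[p]}(t)\le X_{[p]}(b)+m(t-b)$. Therefore $B_p(t)\ge D-\sum_{i\le p}(X_i(b)-L_i(b))$, which gives (4). □

Let RPDLSP be the master relaxation together with all inequalities (4). Throughout, polynomial time means polynomial in $n$, $m$, $T$ and the encoding length of the remaining data.

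**Theorem 2.** *There is an absolute constant $C$ with the following property. For every feasible instance of PDLSP, with common startup cost $f$ and time-invariant holding costs $h_i$, a deterministic polynomial-time algorithm finds a schedule of cost at most $C$ times the optimal value of RPDLSP.*

The two cost components can be bounded separately.

**Theorem 3.** *Given a feasible solution of RPDLSP as a list of plans with rational probabilities, one can construct in polynomial time a schedule with $O(Y)$ startups and holding cost at most $99H$.*

Both statements fail without (4).

**Theorem 4.** *For every integer $M\ge2$ there is a feasible instance with $n=m=2$, $f=1$, $h_1=h_2=0$ and $T=2M^2+2M-2$ whose optimum is at least $2M$, while its master relaxation has value at most $10$.*

The constant $C$ is large, and we have not tried to optimize it. The running time is polynomial in $m$, not in $\log m$. For positive item-dependent startup costs, Theorem 2 gives only the factor $Cf_{\max}/f_{\min}$. Startup times are not covered.

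## 3. Proof of the theorems

Most of the work goes into Theorem 3. Lemma 5 shows that it suffices to find plans that respect machine capacity cumulatively. Lemmas 6 and 7 are the rounding tools used to find them. All constants in $O(\cdot)$ are absolute.

A *partition* of $[0,T]$ consists of consecutive intervals with shared integer endpoints. "Inside" an interval means strictly between its endpoints. We use two elementary facts.

**(F1)** Suppose that $X$ is the pointwise maximum of paths that all satisfy $\kappa_t\ge-\mu_t$, where $\mu_t\ge0$. Then $\|X\|\le2\sum_t\mu_t$. Indeed, a path attaining the maximum at $t$ shows that $\kappa_t(X)\ge-\mu_t$, and $\sum_t\kappa_t(X)=0$.

**(F2)** Suppose that the points of $[0,T]$ carry nonnegative weights of total $w$, and let $\delta>0$. A greedy sweep gives a partition into at most $1+w/\delta$ intervals, each with weight less than $\delta$ inside.

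For plans $U_1,\dots,U_n$, whose slopes need not respect machine capacity, define

$$S_p(t)=\min_{0\le r\le t}\{U_{[p]}(r)+m(t-r)\},\qquad H(U)=\sum_pg_p\sum_{t=1}^T\big(A_{[p]}(t)-S_p(t)\big).$$

**Lemma 5.** *If $S_n(T)=A_{[n]}(T)$, one can construct a schedule with $O(\sum_i\|U_i\|)$ startups and holding cost at most $3H(U)$.*

**Proof.** Write the slope of $U_i$ as a sum of $\|U_i\|/2$ indicator functions of intervals. Regard each interval as a *stream* that releases one unit of item $i$ in each of its periods. Let $N$ be the total number of streams, and order them by item number, breaking ties arbitrarily.

In each period, serve up to $m$ released units, taking the streams in this order and the oldest units of each stream first. By time $t$, exactly $S_p(t)$ units of the first $p$ items have been served. This gives a schedule of holding cost $H(U)$. That cost is the sum of the fixed term $\sum_{i,t}h_i(A_i(t)-U_i(t))\ge0$ and the weighted waiting times of the units.

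Call an interval of production of one item on one machine a *run*. We rearrange the schedule into $O(N)$ runs while at most tripling the total waiting time of each stream. If $m\ge N$, no unit waits and we are done. So let $m<N$.

A stream is *late* at $t$ if it has unserved released units at the end of period $t$. Let $R_t$ be the set of streams that release in period $t$ and are not late at $t$. An *event* occurs when a stream starts releasing, stops releasing, becomes late or ceases to be late.

In period $t$, no more streams become late than start. To see this, let $j$ be the last stream of $R_{t-1}$, if there is one. No stream up to $j$ is late at $t-1$, and $|R_{t-1}|\le m$. Among these streams, the number of units left over in period $t$ is therefore at most the number of starts. Any other stream that becomes late must start in period $t$. It follows that there are at most $4N$ events.

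The units that do not wait are those released in period $t$ by the streams of $R_t$. They form $O(N)$ runs, and we leave them in place. The other units, called *delayed*, have $r_t=m-|R_t|$ machines available.

Cut the periods into consecutive segments $\{a,\dots,b\}$. Given $a$, choose $b$ maximal so that the periods $a+1,\dots,b$ contain at most $r_a/7$ events. Except for the last segment, the periods $a+1,\dots,b+1$ contain more than $r_a/7$ events. Since $m<N$, the numbers $r_a+1$ sum to $O(N)$. It suffices to serve the delayed units of each segment in $O(r_a+1)$ runs.

Period $a$ needs at most $r_a$ runs. Let $c$ be the number of events in $a+1,\dots,b$. A delayed unit served in period $t$ belongs either to a stream that ceases to be late or to the first late stream at $t$. If $c=0$, this is one fixed stream, served at the constant rate $r_a$, and no change is needed.

If $c\ge1$, the delayed units served in $a+1,\dots,b$ belong to a set $J$ of at most $2c+1$ streams. In these periods $r_t\ge r_a-c\ge6c\ge2|J|$. Rearrange the units as follows.

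1. Move each unit released after $a$ to its release period. This uses at most one machine per stream and creates $O(c)$ runs.
2. Let $q_j$ be the number of remaining units of stream $j$. If $q_j\le b-a$, serve them on one machine in periods $a+1,\dots,a+q_j$.
3. The unused capacity splits into $O(r_a)$ single-machine intervals and suffices for the remaining units. Fill these intervals one after another, one stream at a time.

This gives $O(r_a)$ runs and serves no unit before its release. The $q_j$ units in steps 2 and 3 were released in distinct periods up to $a$, so their total waiting time was at least $q_j^2/2$. They are now served by period $a+q_j$, which adds at most $q_j^2$. □

Call a path $W$ *supported* on $[a,b]$ for item $i$ if, for every $t\in[a,b]$, some integer line $L$ satisfies $L(t)\ge W(t)$ and $L\le A_i$ on $[a,b]$.

**Lemma 6.** *Let $W(T)=A_i(T)$, and let $W$ be supported on each interval of a partition into $N$ intervals. Then one can construct a plan $U\ge W$ with $\|U\|=O(\|W\|+N)$.*

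**Proof.** By (F2), refine the partition into $O(\|W\|+N)$ intervals, inside each of which $\sum|\kappa_t(W)|<1$. On such an interval $[a,b]$, the slopes of $W$ lie in $[k,k+2]$ for some integer $k$. For $\beta\in\{k,k+1,k+2\}$, let $L_\beta$ be the highest line of slope $\beta$ that is at most $A_i$ on $[a,b]$. It is an integer line.

We claim that $W\le\max_\beta L_\beta$. Fix $t$ and take $L$ as in the definition of support. The claim is clear if the slope of $L$ lies in $[k,k+2]$. If the slope is larger, consider the line of slope $k+2$ through $(t,W(t))$. It is at most $L$ to the right of $t$, and at most $W\le A_i$ to the left. Hence it is at most $L_{k+2}$. A smaller slope is handled symmetrically.

On $[a,b]$ put

$$U^0(t)=\min\Big\{\lceil W(a)\rceil+(k+2)(t-a),\ \ \lceil W(b)\rceil-k(b-t),\ \ \max_\beta L_\beta(t)\Big\}.$$

This function is integer, lies between $W$ and $A_i$, and equals $\lceil W\rceil$ at $a$ and $b$. It has $O(1)$ bends, and its slopes lie in $[k,k+2]$. The pieces therefore join to a path with $\|U^0\|=O(\|W\|+N)$.

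Finally, $U(t)=\max_{r\le t}U^0(r)$ is a plan. If $\kappa_t(U)<0$, then $U(t)=U^0(t)$, and so $\kappa_t(U)\ge\kappa_t(U^0)$. Thus $\|U\|\le\|U^0\|$. □

**Lemma 7.** *Let $z$ be a vector with entries in $[0,1]$, let $Q$ be a positive semidefinite quadratic form, and let $N$ affine functions be given, all rational. In polynomial time one can find a vector $Z$ with entries in $[0,1]$, at most $2N$ of them fractional, such that the $N$ functions take the same values at $Z$ and $z$, and*

$$Q(Z-z)\le2\sum_jQ_{jj}z_j.$$

**Proof.** Start from $Z=z$ and consider

$$\Psi(Z)=Q(Z-z)+2\sum_jQ_{jj}Z_j(1-Z_j).$$

Suppose that $k>2N$ coordinates are fractional. The directions on these coordinates that preserve the given functions form a space of dimension greater than $k/2$.

Restrict $Q$ to these coordinates and rescale them so that its nonzero diagonal entries equal one. Its trace is at most $k$, so fewer than $k/2$ eigenvalues exceed $2$. Thus $Q-2\operatorname{diag}(Q)$ has fewer than $k/2$ positive eigenvalues and is not positive definite on our space.

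Gaussian elimination finds a nonzero direction in that space along which $\Psi$ is concave. Moving to the better end of the feasible segment makes another coordinate integral without increasing $\Psi$. Repeat this step. Each direction depends only on the data and the set of fractional coordinates, so encoding lengths stay polynomial. At termination, $Q(Z-z)\le\Psi(Z)\le\Psi(z)$. □

**Proof of Theorem 3.** Put $\varepsilon=1/100$ and $Y_i=\mathbb E\|X_i\|\ge2$. We build a base plan for each item, decompose the production above it into simple pieces, and use Lemma 7 to keep only $O(Y)$ of the pieces.

*Part 1: Base plans.* Fix an item $i$ and let

$$M_\alpha(t)=\max\{\mathbb E[\phi X_i(t)]:\ 0\le\phi\le1,\ \mathbb E\phi=\alpha\},$$

where $\phi$ ranges over random variables. By (F1), $\|M_\alpha\|\le2Y_i$. The path $W=(M_{2\varepsilon}-M_\varepsilon)/\varepsilon$ averages the quantiles of $X_i(t)$ between the levels $1-2\varepsilon$ and $1-\varepsilon$. Hence $W(T)=A_i(T)$ and

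$$\Pr[X_i(t)\ge W(t)]\ge\varepsilon,\qquad \Pr[X_i(t)>W(t)]\le2\varepsilon.$$

Apply (F2) with the weights $\mathbb E|\kappa_t(X_i)|$. This gives $O(Y_i)$ intervals, inside each of which $X_i$ bends with probability less than $\varepsilon$. For every $t$ in such an interval, some realization of $X_i$ is affine on the interval and is at least $W(t)$ at $t$. So $W$ is supported there.

Lemma 6 gives a plan $P_i\ge W$ with $\|P_i\|=O(Y_i)$. Put $G_i=A_i-P_i$. Then

$$\Pr[X_i(t)>P_i(t)]\le2\varepsilon,\qquad \sum_{i,t}h_iG_i(t)\le2H.\tag{5}$$

The second inequality holds because $A_i(t)-X_i(t)\ge G_i(t)$ with probability at least $1/2$.

*Part 2: Bumps.* For each realization of $X_i$, consider its *excess* $e=(X_i-P_i)^+\le G_i$. It vanishes at $0$ and $T$, and $\|e\|\le\|X_i\|+\|P_i\|$ by (F1).

For each integer $k\ge1$, call the maximal intervals on which $e$ has slope at least $k$ *ascents*. Call those on which it has slope at most $-k$ *descents*. Counted with multiplicity, there are $\|e\|/2$ such intervals. Sort each kind by starting time, and match the lengths of the ascents to the lengths of the descents by the northwest corner rule. This produces at most $\|e\|/2$ pairs. Since $e\ge0$, each ascent precedes the descents matched to it.

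A pair matched with amount $\eta$ defines a *bump* $\tau$ of height $\eta_\tau=\eta$. This path rises linearly from $0$ to $\eta$ over the whole ascent, stays at $\eta$, and falls linearly to $0$ over the whole descent. The following properties are immediate.

- The bumps of a realization sum to $e$, and they bend only where $e$ bends.
- A bump has slopes in $[-1,1]$. It rises only where $e$ rises and falls only where $e$ falls.
- $\sum_t\tau(t)\ge\eta_\tau^2$.

Give each bump a weight $z_\tau$ equal to twice the probability of its realization. By (5), $z_\tau\le1$. The bumps of item $i$ have total weight $O(Y_i)$. For any weight vector $Z$, let $F_i^Z=\sum Z_\tau\tau$, summed over the bumps of item $i$.

*Part 3: Blocks and regular weights.* By (F2), choose points $0=b_0<\dots<b_K=T$, with $K=O(Y)$, such that each *block* $[b_{k-1},b_k]$ has two properties. All $P_i$ are affine on it, and the bumps bending inside it have total $z$-weight at most $\varepsilon$. Put $\ell_k=b_k-b_{k-1}$. Call $Z\ge0$ *regular* if the following conditions hold.

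- **(R1)** $F_i^Z\le G_i/8$ for all $i$.
- **(R2)** In every period, the $Z$-weighted sum of the decreases of the bumps of item $i$ is at most the slope of $P_i$.
- **(R3)** The bumps bending inside any block have total $Z$-weight at most $\varepsilon$.

We claim that there are $O(Y)$ linear functions such that every $Z\ge0$ agreeing with $z$ on them is regular. In particular, $z$ is regular.

For (R3), take one function per block. For the other conditions, partition $[0,T]$ separately for each item $i$ into $O(Y_i)$ intervals $[a,b]$. Choose them so that $P_i$ is affine on each, and the bumps of item $i$ bending inside have $z$-weight at most $\varepsilon$.

For (R1), take the function $\sum Z_\tau\max_{t\in[a,b]}\tau(t)/G_i(t)$, summed over the bumps of item $i$, with $0/0=0$. At $z$, the bumps bending inside contribute at most $\varepsilon$. For a fixed realization, let $e'\le G_i$ be the sum of its bumps that are affine on $[a,b]$. Each of them satisfies

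$$\tau\le\Big(\frac{\tau(a)}{e'(a)}+\frac{\tau(b)}{e'(b)}\Big)e'\quad\text{on }[a,b].$$

These coefficients sum to at most $\mathbf 1[e(a)>0]+\mathbf 1[e(b)>0]$. By (5), the value at $z$ is at most $9\varepsilon<1/8$.

For (R2), give $Z_\tau$ as its coefficient the largest one-period decrease of $\tau$ on $[a,b]$, or zero if there is none. Let $\beta$ be the slope of $P_i$ there. An excess falls by at most $\beta$ per period, so all coefficients vanish if $\beta=0$. If $\beta\ge1$, the coefficients of the affine bumps of a realization sum to at most $\beta\,\mathbf 1[e(a)>0]$. The value at $z$ is then at most $4\varepsilon\beta+\varepsilon\le\beta$. This proves the claim.

*Part 4: Values at the ends of the blocks.* Put $\hat\tau(0)=0$ and

$$\hat\tau(k)=\begin{cases}\min\{\tau(b_{k-1}),\tau(b_k)\}&\text{if $\tau$ bends inside block }k,\\ \tau(b_k)&\text{otherwise.}\end{cases}$$

Let $V_i^Z(k)=P_i(b_k)+\sum Z_\tau\hat\tau(k)$, summed over the bumps of item $i$. The decrease of $\hat\tau$ in a block is at most the total decrease of $\tau$ in that block. Hence $\hat\tau$ has total variation at most $2\eta_\tau$. By (R2), $V_i^Z$ is nondecreasing for regular $Z$.

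Inequalities (4) are used only to prove that

$$A_{[p]}(t)-m(t-b_k)\le V^z_{[p]}(k)+2B_p(t)\qquad(t\ge b_k).\tag{6}$$

For $k=0$ this follows from the machine constraints. For $k\ge1$, apply (4) to block $k$, with $L_i$ equal to $P_i$ on that block. There is nothing to prove if $D\le0$. The probabilities that the excesses bend inside the block sum to at most $\varepsilon/2$. An excess that does not bend there has $\hat\tau(k)=\tau(b_k)$ for all its bumps. Thus

$$D\le B_p(t)+\tfrac12D+\tfrac12\big(V^z_{[p]}(k)-P_{[p]}(b_k)\big),$$

which is (6).

Next we interpolate between the ends of a block $[a,b]$. Its *tent* is the path $\omega(t)=\min\{t-a,b-t\}^+$. If some bump is affine and nonconstant on the block, assign the tent to the lowest-numbered item $i$ with such a bump. The excess containing that bump is integer and strictly monotone on the block, so $\omega\le G_i$. Define

$$W_i^Z=P_i+F_i^Z+\tfrac18\sum_{\omega\text{ assigned to }i}\omega.$$

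For regular $Z$ we have

$$0\le W_i^Z-P_i\le G_i/4.\tag{7}$$

Let $Z$ be regular, let $[a,b]$ be block $k$, and put $\varphi(t)=W^Z_{[p]}(t)-mt$. We claim that for each $t\in[a,b]$ there is a number $\lambda$ with $(t-a)/(2\ell_k)\le\lambda\le1$ and

$$\varphi(t)\ge(1-\lambda)\big(V^Z_{[p]}(k-1)-ma\big)+\lambda\big(V^Z_{[p]}(k)-mb\big).\tag{8}$$

The two bracketed quantities are at most $\varphi(a)$ and $\varphi(b)$, respectively.

Suppose first that the tent is assigned to an item $i\le p$. By (R3), the positive values of $\kappa_t(F^Z_{[p]})$ inside the block sum to at most $2\varepsilon$. Hence $F^Z_{[p]}$ lies at most $2\varepsilon\omega\le\omega/8$ below its chord. So $\varphi$ lies above its chord, and $\lambda=(t-a)/\ell_k$ works.

Otherwise, each bump of the first $p$ items is constant on the block or bends inside it. Let $\sigma$ be the slope of $P_{[p]}(t)-mt$ on the block. It is an integer, and the slopes of $\varphi$ lie in $[\sigma-\varepsilon,\sigma+\varepsilon]$.

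- If $\sigma\le-1$, then $\varphi$ decreases, and $\lambda=1$ works.
- If $\sigma=0$, then $\lambda=1$ works because these bumps satisfy $\tau(t)\ge\hat\tau(k)$.
- If $\sigma\ge1$, every slope of $\varphi$ is at least half its average slope, and $\lambda=(t-a)/(2\ell_k)$ works.

This proves (8).

*Part 5: Selecting few bumps.* Regard $\rho^Z_{ij}=V_i^Z(j)-V_i^Z(j-1)$ as an amount of item $i$ released at the start of block $j$. For $Z=z$, serve up to $m\ell_k$ in block $k$, giving priority to lower item numbers. The amount of the first $p$ items served in the first $k$ blocks is

$$\min_{0\le j\le k}\{V^z_{[p]}(j)+m(b_k-b_j)\}.$$

By (6) and $B_n(T)=0$, everything is served by the end of block $K$.

Let $\pi_{ijl}$ be the fraction of $\rho^z_{ij}$ served in block $l\ge j$. If $\rho^z_{ij}=0$, put $\pi_{ijj}=1$. Keeping these fractions fixed, define the affine functions of $Z$

$$s_p^Z(k)=\sum_{i\le p}\ \sum_{1\le j\le l\le k}\pi_{ijl}\rho^Z_{ij},\qquad \Lambda_p^Z(k)=V^Z_{[p]}(k)-s_p^Z(k).$$

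For regular $Z$ we have $\Lambda_p^Z(k)\ge0$. Inequality (6) gives

$$A_{[p]}(t)-m(t-b_k)\le s_p^z(k)+2B_p(t)\qquad(t\ge b_k).\tag{9}$$

Suppose that $\Lambda_p^z(k)>0$, and let $[a,b]$ be block $k$. Then $s_p^z(k)=s_p^z(k-1)+m\ell_k$. By (7) and (8), for $t\in[a,b]$,

$$A_{[p]}(t)-mt\ \ge\ s_p^z(k-1)-ma+\frac{t-a}{2\ell_k}\Lambda_p^z(k).$$

By (9), the last term is at most $2B_p(t)$. Summing over $a<t\le b$, and then over blocks and $p$, yields

$$\sum_{p,k}g_p\ell_k\Lambda_p^z(k)\le8H.\tag{10}$$

Let

$$\Delta_{pk}=\big(s_p^Z(k)-s_p^Z(k-1)\big)-\big(s_p^z(k)-s_p^z(k-1)\big).$$

This is linear in $Z-z$, so $Q(Z-z)=\sum_{p,k}g_p\Delta_{pk}^2$ is a positive semidefinite form. A bump $\tau$ of item $i$ affects only the terms with $p\ge i$. For each such $p$, its coefficients in $\Delta_{p1},\dots,\Delta_{pK}$ have absolute values summing to at most $2\eta_\tau$. Hence $Q_{\tau\tau}\le4h_i\eta_\tau^2\le4h_i\sum_t\tau(t)$.

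Apply Lemma 7, preserving the functions of Part 3, the total weight, the values $s_n^Z(k)$, and the left-hand side of (10). These are $O(Y)$ functions. From now on $Z$ denotes the result. It is regular, and it has $O(Y)$ positive entries. By (R1) and (5),

$$Q(Z-z)\le8\sum_{i,t}h_iF_i^z(t)\le2H.\tag{11}$$

All amounts $\rho^Z_{ij}$ are nonnegative, and the total service in each block is unchanged. Hence $s_p^Z(k)-s_p^Z(k-1)\le m\ell_k$, and therefore

$$s_p^Z(k)-mb_k\le V^Z_{[p]}(j)-mb_j\qquad(j\le k).\tag{12}$$

*Part 6: The final plans.* For item $i$, cut $[0,T]$ at the bends of $P_i$, of its tents, and of its bumps with $Z_\tau>0$. Over all items this gives $O(Y)$ intervals. Also, $\sum_i\|W_i^Z\|=O(Y)$.

We check that $W_i^Z$ is supported on each of these intervals $[a,b]$. There $R=W_i^Z-P_i$ is affine. Assume that its slope $\beta$ is nonnegative; the other case is symmetric. Then

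$$R(t)\le\max\{\lceil2R(a)\rceil,\ \lceil2\beta\rceil(t-a)\}.$$

The first line is at most $G_i$, by (7) and the integrality of $G_i$. If $\beta>1/2$, the second line is at most $4R\le G_i$. If $0<\beta\le1/2$, it equals $t-a$. In that case some bump or tent rises throughout $[a,b]$, which again gives $t-a\le G_i(t)$. If $\beta=0$, it vanishes. Adding $P_i$ to the two lines proves support.

Lemma 6 now gives plans $U_i\ge W_i^Z$ with $\sum_i\|U_i\|=O(Y)$. By (8) and (12),

$$U_{[p]}(r)-mr\ge s_p^Z(k)-mb_k\qquad(0\le r\le b_k).\tag{13}$$

Since $s_n^Z(K)=A_{[n]}(T)$, it follows that $S_n(T)=A_{[n]}(T)$. By Lemma 5, it remains to show that $H(U)\le33H$.

*Part 7: The holding cost.* Fix $p$ and block $k=[a,b]$. As before, let $\sigma$ be the integer slope of $P_{[p]}(t)-mt$ on the block. For $a<t\le b$ put

$$y^Z(t)=P_{[p]}(t)-s_p^Z(k-1)-m(t-a),\qquad \nu(t)=P_{[p]}(t)-S_p(t).$$

Define $y^z$ in the same way. By (9), $y^z(t)\le2B_p(t)$.

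We claim that $\nu(t)\le y^Z(t)^+$. It suffices to show, for all $r\le t$, that

$$U_{[p]}(r)-mr\ge\min\{s_p^Z(k-1)-ma,\ P_{[p]}(t)-mt\}.$$

For $r\le a$ this is (13). For $r>a$ and $\sigma\le0$ it follows from $U_i\ge P_i$. For $r>a$ and $\sigma>0$ it follows from (8), because $V^Z_{[p]}(k)-mb\ge P_{[p]}(b)-mb\ge P_{[p]}(t)-mt$.

If $\sigma=0$, then $y^Z(t)=y^Z(b)\le P_{[p]}(b)-s_p^Z(k)\le\Lambda_p^Z(k)$. Hence $\sum_t\nu(t)\le\ell_k\Lambda_p^Z(k)$.

Now let $\sigma\ne0$, and put $\xi=V^z_{[p]}(k)-P_{[p]}(b)\ge0$. Every bump satisfies $\tau(t)\ge\hat\tau(k)(t-a)/\ell_k$ on the block. By (R1),

$$\ell_k\xi\le2\sum_{a<t\le b}F^z_{[p]}(t)\le\tfrac14\sum_{a<t\le b}G_{[p]}(t).$$

Moreover, $y^Z(t)-y^z(t)=s_p^z(k)-s_p^Z(k)+\Delta_{pk}\le\xi+\Lambda_p^Z(k)+\Delta_{pk}$. Using $y^z=2(y^z)^+-|y^z|$, we obtain

$$\nu(t)\le u(t)+\big(\Delta_{pk}-|y^z(t)|\big)^+,\qquad\text{where } u(t)=4B_p(t)+\xi+\Lambda_p^Z(k).$$

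If $\Delta_{pk}<1/2$, then $\nu(t)\le2u(t)$, because $\nu(t)$ is an integer. Suppose that $\Delta_{pk}\ge1/2$. Since $\sigma\neq0$, the values $y^z(t)$ are at least one apart. The terms $(\Delta_{pk}-|y^z(t)|)^+$ therefore sum to at most $\Delta_{pk}^2+\Delta_{pk}\le3\Delta_{pk}^2$.

In every case,

$$\sum_{a<t\le b}\nu(t)\le\sum_{a<t\le b}\Big(8B_p(t)+\tfrac12G_{[p]}(t)\Big)+2\ell_k\Lambda_p^Z(k)+3\Delta_{pk}^2 .$$

Finally, $A_{[p]}-S_p=G_{[p]}+\nu$. Multiply by $g_p$ and sum over $p$ and the blocks. By (5), (10) and (11),

$$H(U)\le\tfrac32\cdot2H+8H+2\cdot8H+3\cdot2H=33H.$$

There are polynomially many bumps, blocks and streams, so all the constructions take polynomial time. □

**Proof of Theorem 2.** By Lemma 1, the value of RPDLSP is a lower bound on the optimum. In view of Theorem 3, it suffices to solve RPDLSP in polynomial time.

Represent the plans of item $i$ with slopes at most $m$ as directed paths in a layered network. A node at time $t$ records $X_i(t)$, the current slope, the time of the latest bend before $t$, if any, and the slope preceding that bend. The network has polynomial size, and random plans correspond to unit flows. The objective and the machine constraints are linear in these flows.

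So is (4). Suppose that $X_i(b)>L_i(b)$. Then $(X_i-L_i)^+$ can be affine on $[a,b]$ only if $X_i$ is affine on $[a+1,b]$. The node at time $b$ shows whether this holds, and if it does, the node determines $X_i$ on $[a,b]$. Thus $\gamma_i$ is a function of that node.

To separate (4), enumerate $a,b,t,p$ and $D$. It remains to choose one of polynomially many lines for each item, minimizing $\sum_i\mathbb E\gamma_i$ subject to a prescribed value of $L_{[p]}(b)$. This is a multiple-choice knapsack problem with polynomially bounded integer sizes, which dynamic programming solves. The ellipsoid method [8] therefore finds optimal flows in polynomial time. Flow decomposition turns them into the list required by Theorem 3. □

**Proof of Theorem 4.** Put $t_0=M-1$ and $t_1=t_0+2M^2$. On $[t_0,t_1]$, let $w$ rise from $0$ to $M$ and return to $0$, with slopes $\pm1$, a total of $M$ times. Let $w=0$ elsewhere. For $0\le t\le T$, define the demands by

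$$A_1(t)=t+w(t),\qquad A_2(t)=\begin{cases}2t,&t\le t_0,\\ t+M-1-w(t),&t_0\le t\le t_1,\\ T,&t\ge t_1.\end{cases}$$

The plans $t+\min\{w(t),1\}$ and $t-\min\{w(t),1\}$ form a schedule, so the instance is feasible.

Total demand is $2T$, so every schedule has $X_1(t)+X_2(t)=2t$. Hence $X_1(t)\le t$ at the zeros of $w$, and $X_1(t)\ge t+1$ at its peaks. Item 1 must use both machines in some period of every rise of $w$, and neither machine in some period of every fall. This requires at least $2M$ startups.

For the master relaxation, let each item $i$ follow the plan $A_i$ with probability $1/M$. These two plans have $2M+1$ and $2M+2$ startups. Otherwise, let item 1 follow the plan $t$, and let item 2 follow

$$t-\mathbf 1[u\le t<t_1+u],$$

where $u$ is uniform on $\{1,\dots,M-1\}$. These plans have at most four startups together.

Direct calculation gives $\mathbb EX_1(t)=t+w(t)/M$ and $\mathbb EX_2(t)=t-w(t)/M$, so the machine constraints hold. The expected cost is at most $4+(4M+3)/M\le10$. □
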